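\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\den}{\operatorname{den}}
\newcommand{\din}{\operatorname{den}_{\mathrm{in}}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\mathbb{E}}

\title{Sparse Boolean classifiers with misleading spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much sparsity can be lost when the monomials of a polynomial classifier are selected by their correlation with the labels.
We first construct the sign of a $k$-term polynomial that requires $2^{\Omega(k)}$ terms once we keep to monomials with nonzero Fourier coefficient.
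This is optimal up to the constant in the exponent, whereas the largest gap previously known was a single term.
We then obtain exponential gaps for a monotone function defined by a quadratic, and for a function defined by a quartic with small coefficients.
These results rule out the performance guarantee that Mixon and Peterson sought for their learning algorithm, even with exponentially many features, and they settle a 1993 question of Saks in a strong quantitative form.
\end{abstract}

\section{Introduction}

A classifier often has far more candidate features than it can afford to train on.
A common remedy is to score each feature by its correlation with the labels and to discard those that score poorly.
Statisticians have long known that this can eliminate a useful feature~\cite{FanL:08}.
Still, when features are abundant, one might expect a few of the survivors to stand in for each one that was lost.

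Mixon and Peterson~\cite{MixonP:15} applied this remedy to signs of sparse polynomials on the Boolean cube, where the features are monomials.
Their algorithm does well on handwritten digits, and their Problem~9 asks for a performance guarantee.
If the algorithm sees the entire truth table, then its scores are the sizes of the Fourier coefficients of the target.
Any guarantee would therefore imply that a function with a sparse sign representation has another one that uses only monomials from its own spectrum.

This last statement has some history.
Bruck and Smolensky~\cite{BruckS:92} found short representations inside the spectrum whenever the Fourier coefficients have small $\ell_1$ norm.
Saks~\cite[Question~2.21]{Saks:93} asked whether a shortest representation can always be found there.
Oztop~\cite{Oztop:26} recently showed that it cannot, under the convention that the polynomial never vanishes.
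His functions need $n+2$ monomials in general and $n+3$ monomials from the spectrum.
We know of no larger gap in the literature, and a loss of this size would be harmless for learning.

We show that the loss can be exponential.
The idea is to build a function whose spectrum has no monomial joining two particular blocks of variables.
A polynomial with the same property must vary much more in whichever block currently determines the label.
By comparing two variances, we can then read off which block this is, and we arrange that no sparse polynomial can do so.

Section~2 fixes notation and collects three known tools.
Section~3 proves that the worst case for $k$-term polynomials is $2^{\Theta(k)}$.
Section~4 gives examples of low degree, Section~5 returns to the learning algorithm, and Section~6 poses some open problems.

\section{Background}

Write $\chi_S(x):=\prod_{j\in S}x_j$.
Every $p\colon\{\pm1\}^n\to\mathbb{R}$ has a unique expansion $p=\sum_S\hat p(S)\chi_S$.
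The \textbf{spectrum} of $p$ is the set of monomials with $\hat p(S)\neq0$, and its size is the number of \textbf{terms} of $p$.
We say that $p$ \textbf{represents} $f\colon\{\pm1\}^n\to\{\pm1\}$ if $fp>0$ everywhere.

\begin{definition}
The \textbf{density} $\den(f)$ is the least number of terms in a polynomial that represents $f$.
The \textbf{restricted density} $\din(f)$ is the same minimum taken over polynomials whose spectrum lies in that of $f$.
\end{definition}

Following~\cite{MixonP:15}, let $C_{n,k}$ be the class of signs of polynomials with at most $k$ terms.
Given a training set $\{(x_i,f(x_i))\}_{i=1}^\ell$, the \textbf{score} of $\chi_S$ is $|\frac1\ell\sum_if(x_i)\chi_S(x_i)|$.
The algorithm of~\cite{MixonP:15} keeps the $K$ best-scoring monomials of degree at most $d$, skipping any that coincide up to sign on the training set, and trains a support vector machine on them.
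The desired guarantee for its output $h$ is
\begin{equation}
\label{eq.guarantee}
R_x(h,f)\leq\operatorname{const}\cdot\min_{g\in C_{n,k}}R_x(g,f),
\end{equation}
where $R_x$ is the fraction of misclassified training points.
The original algorithm takes $K=k$, but we allow $K$ to be much larger.

Our first tool converts sparsity into degree, and it is due to Krause and Pudl\'ak~\cite{KrauseP:97}.
For $a,b,c\in\{\pm1\}^m$, define $\Phi(a,b,c)\in\{\pm1\}^m$ by
\[
\Phi(a,b,c)_i:=\tfrac12(a_i+b_i+a_ic_i-b_ic_i).
\]
Thus $c_i=1$ selects $a_i$ and $c_i=-1$ selects $b_i$.
For fixed $c$, let $(A_ch)(v)$ denote the mean of $h(a,b,c)$ over all $(a,b)$ with $\Phi(a,b,c)=v$.

\begin{lemma}
\label{lem.selector}
If a monomial contains $j$ of the variables in $(a,b)$, then $A_c$ maps it to a polynomial of degree at most $j$.
Given at most $K$ monomials, there exists $c$ for which all of their images have degree at most $\log_2K$.
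\end{lemma}

\begin{proof}
The image is a signed monomial of degree $j$ if all $j$ variables are selected, and it is zero otherwise.
For uniformly random $c$, the first case has probability at most $2^{-j}$.
Take a union bound over the monomials with $j>\log_2K$.
\end{proof}

Our second tool is a halfspace that no polynomial represents with a good margin.
Such halfspaces go back to Goldmann, H\aa stad and Razborov~\cite{GoldmannHR:92}, and Sherstov~\cite{Sherstov:21} obtained a fully exponential bound.
We include a short proof of the version we need.
Put $L(q):=\sum_{S\neq\emptyset}|\hat q(S)|$.

\begin{lemma}
\label{lem.halfspace}
For all large $m$, there is an increasing affine function $g$ on $\{\pm1\}^m$ with $0<|g|<1$ such that $G:=\sign(g)$ has the following property:
If $Gq\geq\gamma\geq0$ everywhere, then $L(q)\geq\Lambda\gamma$, where $\Lambda:=2^{m/100}$.
\end{lemma}

\begin{proof}
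Put $Q:=\lfloor e^{m/128}\rfloor$, and draw $w_1,\ldots,w_m$ independently and uniformly from $\{1,\ldots,Q\}$.
Let $\|\phi\|$ denote the distance from $\phi$ to $\mathbb{Z}$.
If $\|\phi\|\geq2/Q$, then summing a geometric series gives $|\E e^{2\pi iw_r\phi}|\leq1/4$, and so $\E\sin^2(\pi w_r\phi)\geq3/8$.
By Hoeffding's inequality, the average $\frac1m\sum_r\sin^2(\pi w_r\phi)$ falls below $1/4$ with probability at most $e^{-m/32}$.
This average is $\pi Q$-Lipschitz in $\phi$.
A union bound over $30Q$ equally spaced points of $[2/Q,1-2/Q]$ therefore lets us fix $w$ so that
\begin{equation}
\label{eq.spread}
\sum_{r=1}^m\sin^2(\pi w_r\phi)\geq\frac m8
\qquad\text{whenever }\|\phi\|\geq\frac2Q.
\end{equation}

For $t\in\{\pm1\}^m$, let $s(t)$ be the sum of $w_r$ over those $r$ with $t_r=-1$.
For uniformly random $t$, every $S$ and every integer $j$, we have
\[
a_S(j):=\E\big[\chi_S(t)1_{\{s(t)=j\}}\big]
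=\int_0^1e^{-2\pi ij\theta}\prod_{r=1}^m\frac{1\pm e^{2\pi iw_r\theta}}{2}\,d\theta,
\]
with minus signs for $r\in S$.
Since $|(1\pm e^{i\alpha})/2|^2\leq1-\frac14\sin^2\alpha$, inequality \eqref{eq.spread} bounds the modulus of the product by $e^{-m/64}\leq Q^{-2}$ when $\|2\theta\|\geq2/Q$.
The remaining $\theta$ form a set of measure $4/Q$ on which $|1-e^{-4\pi i\theta}|\leq4\pi/Q$.
Hence
\begin{equation}
\label{eq.shift}
|a_S(j)-a_S(j+2)|\leq(16\pi+2)Q^{-2}\leq53Q^{-2}.
\end{equation}

Choose $j$ with $a_\emptyset(j)\geq1/(mQ+1)$, and let $g$ be a small positive multiple of $j+\frac12-s(t)$.
By \eqref{eq.shift}, $a_\emptyset(j+2)>0$ for large $m$, so $G$ is not constant.
If $Gq\geq\gamma$, then $q$ takes a nonnegative value and a nonpositive value, which forces $|\hat q(\emptyset)|\leq L(q)$.
It follows that
\[
\frac{\gamma}{mQ+1}
\leq\E\Big[q\cdot\big(1_{\{s=j\}}-1_{\{s=j+2\}}\big)\Big]
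\leq\frac{106\,L(q)}{Q^2}.
\]
This gives the result for large $m$, because $e^{1/128}>2^{1/100}$.
\end{proof}

Our third tool is the existence of good low-density parity-check codes.

\begin{theorem}[Gallager~{\cite[Chapter~2]{Gallager:63}}]
\label{thm.gallager}
There exists $\delta>0$ such that for every large multiple $m$ of $6$, there is a list $\mathcal{R}$ of $m/2$ six-element subsets of $[m]$ for which any two distinct members of
\[
C:=\{v\in\{\pm1\}^m:\chi_R(v)=1\ \ \forall R\in\mathcal{R}\}
\]
differ in at least $\delta m$ coordinates.
\end{theorem}

\section{Estimating the restricted density}

Our functions have blocks of variables $x$, $y$, $z$ and $t$, where $t\in\{\pm1\}^m$ is the input to the halfspace $G$.
Call a function \textbf{split} if it has the form
\[
p_1(x,y)+p_2(x,z,t).
\]
Equivalently, no monomial in its spectrum involves both $y$ and $(z,t)$.
In particular, if $f$ is split, then so is every polynomial allowed in the definition of $\din(f)$.
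Note that $f$ is split provided that, for each fixed $x$, it depends only on $y$ or only on $(z,t)$.

The following lemma says that a split representation reveals which of these two cases occurs.
It is similar in spirit to Sherstov's passage from sign representations of conjunctions to rational approximations~\cite{Sherstov:13}.

\begin{lemma}
\label{lem.variance}
Suppose that a split polynomial with at most $K$ terms represents $f$.
Then there are nonnegative polynomials $V_1(x)$ and $V_2(x)$, using at most $K^2$ monomials in all, such that for every $x$:
\begin{itemize}
\item[(a)]
If $f(x,\cdot)$ is a nonconstant function of $y$ alone, then $V_2(x)<KV_1(x)$.
\item[(b)]
If some $z$ satisfies $f(x,y,z,t)=G(t)$ for all $y$ and $t$, then $KV_2(x)\geq\Lambda^2V_1(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Divide the terms between $p_1(x,y)$ and $p_2(x,z,t)$, and let $V_i(x)$ be the variance of $p_i(x,\cdot)$ under the uniform distribution.
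Writing $p_1=\sum_Sc_S(x)\chi_S(y)$, we have $V_1=\sum_{S\neq\emptyset}c_S^2$, and similarly for $V_2$.
Each monomial of $V_1$ or $V_2$ thus comes from a pair of the original terms, so there are at most $K^2$ of them.

Put $\osc(q):=\frac12(\max q-\min q)$.
Every $q$ with at most $K$ terms satisfies
\begin{equation}
\label{eq.norms}
\sqrt{\operatorname{Var}(q)}\leq\osc(q)\leq L(q)\leq\sqrt{K\operatorname{Var}(q)}.
\end{equation}

(a)
Pick $y_+$ and $y_-$ with $f(x,y_\pm,\cdot)\equiv\pm1$.
Then
\[
p_1(x,y_+)+\min p_2(x,\cdot)>0>p_1(x,y_-)+\max p_2(x,\cdot).
\]
Hence $\osc(p_2(x,\cdot))<\osc(p_1(x,\cdot))$, and \eqref{eq.norms} gives the claim.

(b)
Let the extreme values of $p_1(x,\cdot)$ be $\lambda\pm\gamma$, where $\gamma=\osc(p_1(x,\cdot))$, and put $q(t):=\lambda+p_2(x,z,t)$.
Both $q+\gamma$ and $q-\gamma$ represent $G$, so $Gq>\gamma$.
Fixing variables cannot increase $L$.
Lemma~\ref{lem.halfspace} and \eqref{eq.norms} then give
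\[
\Lambda\sqrt{V_1(x)}\leq\Lambda\gamma\leq L(q)\leq L(p_2(x,\cdot))\leq\sqrt{KV_2(x)}.
\qedhere
\]
\end{proof}

We now need a split function for which cases (a) and (b) are hard to distinguish from $x$ alone.
We also need it to have a representation of linear size once $y$ and $z$ may interact.
A code supplies both properties.

\begin{theorem}
\label{thm.main}
There exists $c_0>0$ such that for every large $k$, some Boolean function $f$ of at most $k$ variables satisfies
\[
\den(f)\leq k
\qquad\text{and}\qquad
\din(f)\geq2^{c_0k}.
\]
\end{theorem}

\begin{proof}
Let $m$ be a large multiple of $6$, and take $C$ from Theorem~\ref{thm.gallager}.
This is a multiplicative group of size at least $2^{m/2}$.
At most $2^{m/2}$ monomials are identically $1$ on $C$, and all others have mean zero on $C$.
Since $2^{m/2}\binom{m}{\leq m/10}\leq2^{0.97m}$, there exists $T\subseteq[m]$ such that $\chi_T\chi_S$ has mean zero on $C$ whenever $|S|\leq m/10$.
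The sets $C_\pm:=\{v\in C:\chi_T(v)=\pm1\}$ are then the two cosets of a subgroup, and
\begin{equation}
\label{eq.hidden}
\text{every polynomial of degree at most $m/10$ has equal means on $C_+$ and $C_-$.}
\end{equation}

Write $|C_+|=2^r$, so that $1\leq r\leq m$.
Choosing generators of $C_+$ gives bijections $\alpha\colon\{\pm1\}^r\to C_+$ and $\beta\colon\{\pm1\}^r\to C_-$ whose coordinates are signed monomials.
For $x\in\{\pm1\}^{3m}$, define
\[
f(x,y,z,t):=
\begin{cases}
1&\text{if }\Phi(x)=\alpha(y),\\
G(t)&\text{if }\Phi(x)=\beta(z),\\
-1&\text{otherwise.}
\end{cases}
\]
The first two cases are disjoint, and $f$ has at most $6m$ variables.

We first show that $\den(f)=O(m)$.
There is a set $E\subseteq[m]^2$ of at most $\lceil2m/\delta^2\rceil$ pairs that meets $I\times J$ whenever $|I|,|J|\geq\delta m$, since that many random pairs fail with probability at most $4^me^{-2m}<1$.
Writing $v=\Phi(x)$, put
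\begin{align*}
P&:=\sum_{R\in\mathcal{R}}\big(1-\chi_R(v)\big)+\sum_{(i,j)\in E}\big(1-v_i\alpha_i(y)\big)\big(1-v_j\beta_j(z)\big),\\
P'&:=\sum_{j=1}^m\big(1-v_j\beta_j(z)\big).
\end{align*}
There are $O(m)$ summands.
Each takes nonnegative integer values and has $O(1)$ terms as a polynomial in $(x,y,z)$.

We claim that $P=0$ exactly when $v\in\{\alpha(y),\beta(z)\}$.
For such $v$, every summand of $P$ vanishes.
If $v\notin C$, then the first sum is positive.
If $v\in C$ differs from both $\alpha(y)$ and $\beta(z)$, then it differs from each in at least $\delta m$ coordinates, and the second sum is positive by our choice of $E$.
Now consider
\[
p:=-3mP+P'+g(t).
\]
If $P\neq0$, then $p<-3m+2m+1\leq0$.
If $v=\alpha(y)$, then $P=0$ and $P'\geq1$, so $p>0$.
If $v=\beta(z)$, then $p=g(t)$.
Thus $p$ represents $f$ with $O(m)$ terms.

Next, we bound $\din(f)$.
For fixed $x$, the function $f$ depends only on $y$ if $\Phi(x)\in C_+$, and only on $(z,t)$ otherwise.
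Hence $f$ is split.
Suppose that a split polynomial with $K\leq\Lambda$ terms represents $f$, and put $h:=V_2-KV_1$.
If $\Phi(x)\in C_+$, then Lemma~\ref{lem.variance}(a) gives $h(x)<0$.
If $\Phi(x)\in C_-$, then Lemma~\ref{lem.variance}(b) gives $h(x)\geq0$.
By Lemma~\ref{lem.selector}, some $A_ch$ has degree at most $\log_2K^2\leq m/50$.
This polynomial is negative on $C_+$ and nonnegative on $C_-$, contradicting \eqref{eq.hidden}.

Therefore $\din(f)>2^{m/100}$.
The theorem follows by taking $m$ to be a sufficiently small constant fraction of $k$.
\end{proof}

The next result shows that Theorem~\ref{thm.main} is optimal apart from the value of $c_0$.
It also shows that the difficulty of the theorem lies in weighting all points equally, since an exponential gap is easy to arrange when training points may be repeated.

\begin{proposition}
\label{prop.upper}
Let $k\geq2$.
\begin{itemize}
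\item[(a)]
Every training set labeled by a member of $C_{n,k}$ is classified correctly by a polynomial with at most $2^k$ terms, all of nonzero score.
In particular, $\din(f)\leq2^{\den(f)}$.
\item[(b)]
For some such training set, $2^{k-1}-1$ terms of nonzero score are necessary.
\end{itemize}
\end{proposition}

\begin{proof}
(a)
Let $H$ be the group generated by the $k$ monomials that define $f$, and put
\[
q(x):=\sum_{\chi\in H}\Big(\sum_{i=1}^\ell f(x_i)\chi(x_i)\Big)\chi(x).
\]
The sum $\sum_{\chi\in H}\chi(x_i)\chi(x)$ equals $|H|$ if every member of $H$ agrees on $x_i$ and $x$, and it vanishes otherwise.
In the first case, $f(x_i)=f(x)$.
Hence $fq>0$ at every training point.

(b)
On $\{\pm1\}^{k-1}$, let $f(x):=\sign(\sum_jx_j-k+2)$, which is positive only at the all-ones point.
Include this point $2^{k-1}-1$ times and every other point once, so that the constant monomial has score zero.
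If $p$ represents $f$ and $\hat p(\emptyset)=0$, then $\hat p(S)=\E[p\cdot(\chi_S-1)]>0$ for every $S\neq\emptyset$.
\end{proof}

\section{Examples of low degree}

The polynomial in Theorem~\ref{thm.main} has high degree and exponentially large coefficients, whereas the algorithm of~\cite{MixonP:15} is meant for targets of low degree.
In this section, we show that neither feature is needed for a gap between polynomial and exponential density.

Let $m$ be even and put $M:=m/2$.
Both of our examples are built on the linear form $u(x):=\frac14\sum_ix_i$, which takes values in $\frac12\mathbb{Z}$ on $\{\pm1\}^{4m}$.

\begin{lemma}
\label{lem.univariate}
Given at most $K$ monomials on $\{\pm1\}^{4m}$, each of degree at most $D$, there are probability distributions $\mu_{-M},\ldots,\mu_M$ with the following properties:
Each $\mu_s$ is supported on $\{x:u(x)=s\}$, and the mean of each given monomial under $\mu_s$ is a polynomial in $s$ of degree at most $\min\{D,\log_2K\}$.
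\end{lemma}

\begin{proof}
Substitute $(a_i,b_i,a_ic_i,-b_ic_i)$ for the $i$th block of four coordinates of $x$, so that $u(x)=\frac12\sum_i\Phi(a,b,c)_i$.
Each given monomial becomes a signed monomial with at most $D$ variables from $(a,b)$.
Fix $c$ by Lemma~\ref{lem.selector}.
To sample from $\mu_s$, draw $v$ uniformly subject to $\sum_iv_i=2s$, and then draw $(a,b)$ uniformly subject to $\Phi(a,b,c)=v$.
By Minsky--Papert symmetrization~\cite{MinskyP:69}, averaging a polynomial over such $v$ gives a polynomial in $s$ of no larger degree.
\end{proof}

Oztop's examples~\cite{Oztop:26} are monotone and are represented by quadratics.
The gap is already exponential within this class.

\begin{theorem}
\label{thm.quadratic}
For every large even $m$, there is a monotone function $f$ of $11m$ variables that is represented by a quadratic polynomial and satisfies $\din(f)>2^{m/1000}$.
\end{theorem}

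\begin{proof}
Let $x,x'\in\{\pm1\}^{4m}$ and $y,z,t\in\{\pm1\}^m$.
Put $\alpha(y):=\frac14+|\{i:y_i=1\}|$ and $\beta(z):=-|\{i:z_i=1\}|$, and let $f$ be the sign of
\[
N\sum_i(x_i+x_i')+8\big(\alpha(y)-u(x)\big)\big(u(x)-\beta(z)\big)+g(t).
\]
Here, $N$ is so large that the first summand decides the sign whenever it is nonzero.
The second summand is an integer, and it vanishes only if $u=\beta$.
When $\sum_i(x_i+x_i')=0$, we therefore have
\[
f=\begin{cases}
\sign(\alpha-u)&\text{if }u>0,\\
\sign(u-\beta)&\text{if }u\leq0\text{ and }u\neq\beta,\\
G(t)&\text{if }u=\beta.
\end{cases}
\]
This shows that $f$ is increasing in $y$, $z$ and $t$, and that $f$ is split with common block $(x,x')$.
The choice of $N$ makes $f$ increasing in $(x,x')$ as well.

Suppose that a split polynomial with $K\leq2^{m/1000}$ terms represents $f$.
Substitute $x'=-x$, apply Lemma~\ref{lem.variance}, and average $V_1$ and $V_2$ by Lemma~\ref{lem.univariate}.
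We obtain univariate polynomials $B_1$ and $B_2$ of degree at most $d:=\lfloor2\log_2K\rfloor$ that are nonnegative on $\{-M,\ldots,M\}$ and satisfy
\[
B_2<KB_1\ \text{ on }I:=\{1,\ldots,M\},
\qquad
\Lambda^2B_1\leq KB_2\ \text{ on }-I.
\]
Let $\rho:=\lfloor M/(d+1)\rfloor\geq M/(2d+2)$.
For any polynomial $B$ of degree at most $d$, Lagrange interpolation at $\rho,2\rho,\ldots,(d+1)\rho$ gives
\[
\max_{-I}|B|
\leq\sum_{j=0}^d\frac{(2M)^d}{\rho^d\,j!\,(d-j)!}\max_I|B|
\leq\frac{8^d(d+1)^d}{d!}\max_I|B|
\leq22^d\max_I|B|,
\]
where we used $(d+1)^d/d!\leq e^d$.
The same bound holds with $I$ and $-I$ exchanged, and so
\[
\max_IB_1
\leq22^d\max_{-I}B_1
\leq\frac{22^dK}{\Lambda^2}\max_{-I}B_2
\leq\frac{22^{2d}K}{\Lambda^2}\max_IB_2
<\frac{22^{2d}K^2}{\Lambda^2}\max_IB_1.
\]
Hence $\Lambda<22^dK\leq K^{10}\leq2^{m/100}$, a contradiction.
\end{proof}

Degree two is the least possible here.
Indeed, if $f$ has an affine representation $p$, then $f$ is increasing or decreasing in each variable, so every relevant variable lies in its spectrum.
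The irrelevant variables can be averaged out of $p$.
Moreover, $f(x)+f(-x)$ never changes sign, so $\hat f(\emptyset)=0$ forces $f$ to be odd, in which case we may use $p(x)-p(-x)$.
Thus $\din(f)\leq n+1$.

Our next example has small coefficients and is fully explicit.
It asks whether $u(x)$ equals one of two given numbers, the first even and the second odd.
Let $m=2^r\geq4$, and for $y,z\in\{\pm1\}^r$, put
\[
\alpha(y):=1+\sum_{i=1}^r2^{i-1}y_i,
\qquad
\beta(z):=\sum_{i=1}^r2^{i-1}z_i.
\]
These are bijections onto the even and the odd integers in $(-m,m]$, respectively.

\begin{theorem}
\label{thm.quartic}
Let $f(x,y,z)$ be the sign of
\[
p:=1-32\big(u(x)-\alpha(y)\big)^2\big(u(x)-\beta(z)\big)^2.
\]
Then $fp\geq1$ everywhere and $\sum_S|\hat p(S)|\leq1+512m^4$.
However, every representation of $f$ whose spectrum lies in that of $f$ has degree at least $m/66$ and at least $2^{m/66}$ terms.
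\end{theorem}

\begin{proof}
Each of $u-\alpha$ and $u-\beta$ takes values in $\frac12\mathbb{Z}$ and has coefficients of total size at most $2m$.
This gives the claims about $p$, and it shows that $f=1$ exactly when $u\in\{\alpha,\beta\}$.
For fixed $x$, at most one of $\alpha$ and $\beta$ can ever equal $u(x)$, so $f$ is split.

Let $p_1(x,y)+p_2(x,z)$ represent $f$ with $K$ terms and degree $D$.
Apply Lemma~\ref{lem.univariate} to the $x$-parts of its monomials, and define
\[
q_{\alpha(y)}(s):=\E_{x\sim\mu_s}p_1(x,y),
\qquad
q_{\beta(z)}(s):=\E_{x\sim\mu_s}p_2(x,z).
\]
These polynomials have degree at most $d:=\min\{D,\lfloor\log_2K\rfloor\}$, so it suffices to prove $d\geq m/66$.

All indices below are integers in $[-M,M]$.
If $i$ and $j$ have opposite parity, then $q_i(s)+q_j(s)$ is positive for $s\in\{i,j\}$ and negative at every other index $s$.
Let $s'\neq s$ have the same parity as $s$, and let $i$ and $j$ both have the other parity.
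Then $q_s(s)+q_i(s)>0>q_{s'}(s)+q_j(s)$.
Since $i$ and $j$ may be exchanged,
\begin{equation}
\label{eq.gap}
\Delta(s):=\min_{s'}\big(q_s(s)-q_{s'}(s)\big)>|q_i(s)-q_j(s)|.
\end{equation}
In particular, $\Delta>0$.

Put $\omega(s):=(1-s^2/M^2)^{2d}$, choose an index $i$ that maximizes $\omega\Delta$, and rescale so that this maximum is $1$.
Choose an index $j=i\pm2$, and consider the polynomial $F:=\omega\cdot(q_i-q_j)$, which has degree at most $5d$.
By \eqref{eq.gap} and the choice of $i$,
\begin{equation}
\label{eq.jump}
F(i)\geq1,\qquad F(j)\leq0,\qquad |F(s)|\leq1\ \text{ for every index }s\not\equiv i\pmod2.
\end{equation}

We show that $F$ cannot change this quickly unless $d$ is large.
Let $\|F\|$ be the maximum of $|F|$ on the real interval $[-M,M]$.
On $[-M/2,M/2]$, we have $|q_i-q_j|\leq(4/3)^{2d}\|F\|$.
By Chebyshev's growth bound~\cite{BorweinE:95}, a polynomial of degree at most $d$ that is bounded by $1$ on $[-b,b]$ is bounded by $(2|s|/b)^d$ for $|s|\geq b$.
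For $M\leq|s|\leq1.1M$, it follows that
\[
|F(s)|\leq0.21^{2d}\cdot4.4^d\cdot(4/3)^{2d}\|F\|\leq\|F\|.
\]
Bernstein's inequality~\cite{BorweinE:95} on $[-1.1M,1.1M]$ now gives
\[
|F'(s)|\leq\frac{5d\,\|F\|}{\sqrt{1.21M^2-s^2}}\leq\eta\|F\|
\qquad\text{for }|s|\leq M,\quad\text{where }\eta:=\frac{11d}{M}.
\]
Every point of $[-M,M]$ is within distance $1$ of an index $s\not\equiv i\pmod2$, so \eqref{eq.jump} implies $\|F\|\leq1+\eta\|F\|$.
If $\eta<1/3$, then $\|F\|<3/2$ and $F(i)-F(j)\leq2\eta\|F\|<1$, contradicting \eqref{eq.jump}.
Hence $d\geq M/33=m/66$.
\end{proof}

\section{Consequences for empirical risk minimization}

We first address the value of $\sign(0)$.
Suppose that zeros are allowed and always receive the same label, as in Saks's original convention.
Adding a small constant then removes the zeros without changing any label.
This costs at most one term and keeps a split polynomial split.
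Since our three lower bounds were proved for all split polynomials, they hold under either convention up to an additive~$1$.

\begin{corollary}
Let the training set be the entire cube.
\begin{itemize}
\item[(a)]
For every large $k$, there are $n\leq k$ and $f\in C_{n,k}$ for which the algorithm of~\cite{MixonP:15}, run with $d=n$ and any $K<2^{c_0k}-1$, violates \eqref{eq.guarantee} for every constant.
This remains true if we replace the ranking by any choice of $K$ monomials of nonzero score, and the support vector machine by any choice of coefficients.
\item[(b)]
Let $f$ be as in Theorem~\ref{thm.quartic}, and let $4\leq d<m/66$.
Minimizing hinge loss over all polynomials of degree at most $d$ with $\ell_1$ norm at most $1+512m^4$ gives zero training error.
Once the monomials of score zero are discarded, no polynomial of degree at most $d$ does so.
\end{itemize}
\end{corollary}

\begin{proof}
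(a)
Take $f$ from Theorem~\ref{thm.main}.
Since $f$ represents itself, at least $\din(f)>K$ monomials have nonzero score, so the ranking selects only such monomials.
The left-hand side of \eqref{eq.guarantee} is then positive, while the right-hand side is zero.

(b)
The polynomial $p$ of Theorem~\ref{thm.quartic} is feasible and has zero hinge loss.
The second claim is the degree bound of that theorem.
\end{proof}

The convex program in (b) is the $\ell_1$-restricted support vector machine that Mixon and Peterson set aside as slow~\cite[equation~(4)]{MixonP:15}.
The corollary shows that their feature selection step can turn a perfect fit into an impossible one.

These results concern exact fitting, and they do not claim that a large fraction of the cube is misclassified.
For the ranking rule itself, the familiar phenomenon of spurious predictors~\cite{FanL:08} gives a risk near $1/2$ under a nonuniform distribution.

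\begin{proposition}
Let $3\leq k<n$ with $k$ odd, and let $f(x):=\sign(x_1+\cdots+x_k)$.
There is a distribution on $\{\pm1\}^n$ such that for every $d$ and every $K\leq\binom{n-k}{\leq d}$, each function of the $K$ most correlated monomials of degree at most $d$ errs with probability at least $\frac12(1-k^{-1/2})$.
\end{proposition}

\begin{proof}
Put $\varepsilon:=k^{-1/2}$.
With probability $1-\varepsilon$, draw $x$ uniformly.
Otherwise, draw $x$ uniformly subject to $f(x)=1$ and $x_{k+1}=\cdots=x_n=1$.
For $S\subseteq[k]$ and $T\subseteq[n]\setminus[k]$, the correlation of $f$ with $\chi_S\chi_T$ is
\[
(1-\varepsilon)\hat f(S)1_{\{T=\emptyset\}}+\varepsilon\big(1_{\{S=\emptyset\}}+\hat f(S)\big).
\]
This equals $\varepsilon$ when $S=\emptyset$.
Otherwise its magnitude is at most $|\hat f(S)|\leq\hat f(\{1\})<\varepsilon$, by monotonicity, symmetry and Parseval's identity.
The selected monomials therefore ignore $x_1,\ldots,x_k$, and any function of them errs on half of the uniform draws.
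\end{proof}

\section{Conclusion and open problems}

For all large $k$, we have shown that
\[
2^{c_0k}\leq\max\{\din(f):\den(f)\leq k\}\leq2^k.
\]
Our constant $c_0$ is small, and we made no attempt to optimize it.
By Proposition~\ref{prop.upper}, the corresponding constant for arbitrary training sets is $1$.

\begin{problem}
Is there a function with $\den(f)\leq k$ and $\din(f)\geq2^{(1-o(1))k}$?
\end{problem}

Each of our three examples controls a different parameter: the number of terms, the degree, or the size of the coefficients.
We do not know how far these can be combined.

\begin{problem}
How large can $\din(f)$ be when $f$ is represented by a quadratic with integer coefficients of size $\operatorname{poly}(n)$?
\end{problem}

Finally, our results leave room for one kind of guarantee, namely an additive error under the uniform distribution.

\begin{problem}
Fix $\varepsilon>0$.
Find the least $K$ such that every $f\in C_{n,k}$ agrees, on all but an $\varepsilon$ fraction of the cube, with the sign of a polynomial supported on its $K$ largest Fourier coefficients.
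\end{problem}

\end{document}
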